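# Complexity of the Primal-Dual Bundle Method for Augmented Lagrangian Duals

Claude

*Autonomous unpublished manuscript*

**Abstract** Cordova, de Oliveira and Sagastizábal proved that an inexact proximal bundle method, applied to the augmented Lagrangian dual of a nonconvex problem, has approximate primal solutions among its cluster points. We bound the number of Lagrangian subproblems the method needs to bring infeasibility below $\tau$. We assume bounded errors, a fixed ratio between the multiplier and penalty stepsizes, and at most tenfold stepsize growth per iteration. For every augmenting function the number is $O(\tau^{-4})$, even without dual solutions. If serious steps respect a stepsize cap, a computable primal sequence also approaches optimality, up to the subproblem error, at a polynomial rate. For the Euclidean sharp Lagrangian with the penalty stepsize the larger of the two, the bound drops to $O(\tau^{-3})$. It drops to $O(\tau^{-2})$ with exact subproblems or a modified stepsize rule, and to $O(\tau^{-1})$ with exact subproblems, bounded stepsizes and a dual solution. All four exponents are attained with constant stepsizes, on instances depending on $\tau$. In the same sharp setting with exact subproblems, the whole primal sequence approaches the solution set, and bounded mixed-integer linear programs are solved in finitely many iterations.

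**Keywords** Bundle methods · Augmented Lagrangian duals · Inexact oracles · Complexity

**Mathematics Subject Classification** 90C26 · 90C60 · 49M29

## 1 Introduction

Consider a feasible problem with complicating equality constraints,

$$\mathtt{PV}:=\min_{x\in X}\varphi(x)\quad\text{s.t.}\quad h(x)=0, \tag{1}$$

where $X\subset\mathbb R^n$ is compact and $\varphi:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ are continuous. No convexity is assumed, so $X$ may impose integrality.

Let $\sigma:\mathbb R^m\to\mathbb R$ be continuous, zero at the origin and positive elsewhere. The generalized augmented Lagrangian [RW98, Chap. 11K] is

$$\varphi(x)+\langle y,h(x)\rangle+r\,\sigma(h(x)). \tag{2}$$

It is called *proximal* when $\sigma=\frac12\|\cdot\|^2$ and *sharp* when $\sigma=\|\cdot\|$, the Euclidean norm. Minimizing (2) over $X$ and maximizing over $(y,r)$ leaves no duality gap, although the maximum need not be attained.

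Cordova, de Oliveira and Sagastizábal [COS22] solve this dual by a proximal bundle method with stepsizes $t_y$ for the multiplier and $t_r$ for the penalty. Errors in the subproblems are handled by noise attenuation [Kiw06], [OSL14]. Their main result, [COS22, Theorem 7], extends the primal recovery of [FK00]. It says that, along a subsequence, some bundle elements converge to a point solving (1) up to the subproblem error. No rate is given. The general theory in [Dol24] is also asymptotic.

Rates are known for proximal bundle methods with an exact oracle and an attained optimum. With a fixed stepsize, accuracy $\epsilon$ costs $O(\epsilon^{-3})$ iterations [Kiw00], [DG23]. Tuned stepsizes or modified descent tests give $O(\epsilon^{-2})$ [LM21], [DG23], [LZ26a], and primal-dual versions exist for convex problems [Lia24]. Faster rates have been proved under smoothness or growth conditions [DR17], [DG23], [LZ26a], [LZ26b]. The inexact case is raised as a question in [DG23, §2.2]. For augmented Lagrangian duals, convergence has also been studied for subgradient-type updates [Gas02], [Bur+06], [BIM13], [SSY21].

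This work makes the theorem of [COS22] quantitative and shows that the ratio $\theta=t_y/t_r$ governs the rate. We keep $\theta$ fixed and let stepsizes grow at most tenfold per iteration. The table gives the number of iterations needed to find $x\in X$ with $\sigma(h(x))\le\tau$.

| Lagrangian | Subproblems | Upper bound | Lower bound |
|---|---|---|---|
| any | bounded errors | $O(\tau^{-4})$ | $\Omega(\tau^{-4})$ |
| any | exact | $O(\tau^{-4})$ | $\Omega(\tau^{-3})$ |
| sharp, $\theta<1$ | bounded errors | $O(\tau^{-3})$ | $\Omega(\tau^{-3})$ |
| sharp, $\theta<1$ | exact, or bounded errors with the rule of Section 4.2 | $O(\tau^{-2})$ | $\Omega(\tau^{-2})$ |
| sharp, $\theta<1$ | exact, with bounded stepsizes and a dual solution | $O(\tau^{-1})$ | $\Omega(\tau^{-1})$ |

The upper bounds do not depend on the dimension. The lower bounds use constant stepsizes and instances whose dimension may grow with $1/\tau$. Those in the first two rows hold both for the proximal Lagrangian and for the sharp one with $\theta>1$. Thus the worst case of the sharp Lagrangian changes at $\theta=1$.

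We also control optimality. When serious steps respect a stepsize cap, Theorem 2 gives a polynomial rate for a computable primal sequence, for any $\sigma$. For the sharp Lagrangian with $\theta<1$ and exact subproblems, no recovery is needed, because all cluster points of the primal iterates solve (1). This fails for $\theta>1$.

These results concern the method and not the problem class: one subproblem with $y=0$ and $r$ of order $1/\tau$ already meets the tolerance. The purpose of the method is to find a suitable penalty without imposing such a large one in advance.

Section 2 states the algorithm and its one-step estimates. Section 3 treats general augmenting functions. Section 4 obtains the faster rates from an angle condition. Section 5 constructs the worst-case instances, and Section 6 lists what remains open.

## 2 The primal-dual bundle method

Rescaling the multiplier lets us work with the single stepsize $t=t_r$. Put

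$$s(x):=\sigma(h(x)),\qquad g(x):=(\sqrt\theta\,h(x),\,s(x)),\qquad u:=(y/\sqrt\theta,\,r).$$

Then (2) reads $L(x,u)=\varphi(x)+\langle u,g(x)\rangle$, and the dual function is $d(u):=\min_{x\in X}L(x,u)\le\mathtt{PV}$. As $r\to\infty$, minimizers of $L(\cdot,(0,r))$ cluster at feasible points. Hence $\sup d=\mathtt{PV}$.

### 2.1 The algorithm

**Assumption 1 (Inexact subproblems)** *At $u^k$ a procedure returns $x^k\in X$ with $L(x^k,u^k)\le d(u^k)+\varepsilon_k$, where $0\le\varepsilon_k\le\eta$. The bound $\eta$ may be unknown.*

This assumption holds throughout, and *exact* means $\eta=0$. We write $g^k:=g(x^k)$.

---

**Algorithm 1** PRIMAL-DUAL BUNDLE METHOD

**Parameters.** $\mu\in(0,1)$, $\beta\in[\frac12,1)$, $t^1\ge t_{\min}>0$ and $\mathtt{Tol}\ge0$. Set $b:=1-\beta$.

**Step 0: Initialization.** Choose $u^1\in\mathbb R^m\times\mathbb R_+$ and compute $x^1$. Stop if $s(x^1)\le\mathtt{Tol}$. Set $\hat u^1=u^1$, $\hat L^1=L(x^1,u^1)$, $\mathscr B^1=\{1\}$ and $k=1$.

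**Step 1: Dual iterate.** With $M_k:=\min_{j\in\mathscr B^k}L(x^j,\cdot)$, let $u^{k+1}$ maximize $M_k(u)-\|u-\hat u^k\|^2/(2t^k)$. Set
$$G^k:=(u^{k+1}-\hat u^k)/t^k,\qquad \delta^k:=M_k(u^{k+1})-\hat L^k.$$

**Step 2: Noise attenuation.** If $\delta^k<bt^k\|G^k\|^2$, this is a *noise* iteration. Set $t^{k+1}=10t^k$, keep $\hat u,\hat L,\mathscr B$, increase $k$ and go to Step 1.

**Step 3: Primal iterate.** Compute $x^{k+1}$ at $u^{k+1}$. Stop if $s(x^{k+1})\le\mathtt{Tol}$.

**Step 4: Ascent test.** If $L(x^{k+1},u^{k+1})\ge\hat L^k+\mu\delta^k$, the iteration is *serious*. Set $\hat u^{k+1}=u^{k+1}$ and $\hat L^{k+1}=L(x^{k+1},u^{k+1})$, and choose $t^{k+1}\in[t^k,10t^k]$.

Otherwise the iteration is *null*. Keep $\hat u,\hat L$ and choose $t^{k+1}\in[t_{\min},t^k]$, with $t^{k+1}=t^k$ if a noise iteration has occurred at the current center.

**Step 5: Loop.** Set $\mathscr B^{k+1}=\{j\in\mathscr B^k:L(x^j,u^{k+1})=M_k(u^{k+1})\}\cup\{k+1\}$. Increase $k$ and go to Step 1.

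---

This is [COS22, Algorithm 2] with the two stepsize conventions of the introduction, and with the stopping test applied also to $x^1$. Let $N(\tau)$ be the last iteration reached when $\mathtt{Tol}=\tau$. At most $N(\tau)+1$ subproblems are solved.

The bounds involve

$$\Gamma:=\max_{x\in X}\|g(x)\|,\qquad \Delta:=\mathtt{PV}-d(u^1)+\eta\ \ge\eta .$$

The letter $C$ denotes constants depending only on $\mu$, $\beta$, $t^1/t_{\min}$ and, in Section 4, the number $\kappa$. Primed constants may also depend on $t_{\min}$ and on upper bounds for $\Gamma$, $\Delta$, $\|u^1\|$ and, where they appear, $\bar t$ and $\|u^*-u^1\|$.

### 2.2 Progress in one iteration

By quadratic programming duality, $G^k=\sum_j\alpha^k_jg^j$, where $\alpha^k$ is supported on the cuts active at $u^{k+1}$ and solves

$$\nu^k:=\min\Big\{\sum_{j\in\mathscr B^k}\alpha_jL(x^j,\hat u^k)-\hat L^k+\frac{t^k}2\Big\|\sum_{j\in\mathscr B^k}\alpha_jg^j\Big\|^2:\ \alpha\ge0,\ \sum_j\alpha_j=1\Big\}. \tag{3}$$

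The aggregate error $e^k:=\sum_j\alpha_j^kL(x^j,\hat u^k)-\hat L^k$ satisfies

$$e^k\ge-\eta,\qquad \delta^k=e^k+t^k\|G^k\|^2,\qquad \nu^k=e^k+\tfrac12t^k\|G^k\|^2,$$

and

$$d(u)\le M_k(u)\le\hat L^k+e^k+\langle G^k,u-\hat u^k\rangle\quad\text{for all }u. \tag{4}$$

The last coordinate of $G^k$ is an average of values $s(x^j)$, so $\|G^k\|>\mathtt{Tol}$.

Noise iterations are those with $e^k<-\beta t^k\|G^k\|^2$. In particular, none occurs when $\eta=0$. At all other iterations,

$$\delta^k\ge bt^k\|G^k\|^2>0,\qquad \delta^k\ge b|\nu^k|,\qquad \nu^k\ge-\tfrac12t^k\Gamma^2. \tag{5}$$

Finally, $d(u^1)\le\hat L^k\le\mathtt{PV}+\eta$ gives

$$\sum_{k\text{ serious}}\delta^k\le\Delta/\mu. \tag{6}$$

The next estimates are inexact versions of standard ones; compare [Kiw00], [DR17], [DG23].

**Lemma 1 (One-step estimates)** *Let $c_0:=b(1-\mu)^2/4$.*

*(i) At a null iteration, $\nu^{k+1}\le\nu^k-c_0(\delta^k)^2/(\delta^k+t^k\|g^{k+1}\|^2)$.*

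*(ii) At a serious iteration, $\nu^{k+1}\le6\delta^k/b$.*

*(iii) If $k=1$ or iteration $k-1$ is not null, then $\nu^k\le t^k\Gamma^2/2$.*

*Proof* (i) In (3) at iteration $k+1$, give weight $w\in[0,1]$ to the new cut and weights $(1-w)\alpha^k$ to the old ones. Since $t^{k+1}\le t^k$,

$$\nu^{k+1}\le\nu^k+w\big[L(x^{k+1},u^{k+1})-M_k(u^{k+1})\big]+\tfrac12w^2t^k\|g^{k+1}-G^k\|^2 .$$

The bracket is below $-(1-\mu)\delta^k$. By (5), $t^k\|g^{k+1}-G^k\|^2\le W:=2(\delta^k+t^k\|g^{k+1}\|^2)/b$. Take $w=(1-\mu)\delta^k/W$.

(ii) The weights $\alpha^k$ give $\nu^{k+1}\le(1-\mu)\delta^k+5t^k\|G^k\|^2$. Apply (5).

(iii) At the start or after a serious iteration, use only the cut generated at the center. After a noise iteration, use $\alpha^{k-1}$ and $e^{k-1}<0$. □

## 3 Rates for general augmenting functions

With errors, $\nu^k$ can be negative and noise attenuation changes the stepsize. Both effects are handled by a potential function of $\nu^k/t^k$.

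### 3.1 Counting iterations

Let $n(k)$ be the number of serious or noise iterations before iteration $k$. After $j$ noise iterations at one center, the stepsize stays at least $10^jt_{\min}\ge(j+1)t_{\min}$ until that center is left. Summing over centers gives

$$t^k+\sum_{i<k,\ i\text{ serious}}t^i\ \ge\ (n(k)+1)\,t_{\min}. \tag{7}$$

Put $\omega_k:=\|G^k\|$ at noise iterations and $\omega_k:=(\delta^k/(bt^k))^{1/2}$ otherwise. In both cases $\|G^k\|\le\omega_k$ and $\delta^k\le bt^k\omega_k^2$.

**Lemma 2 (Counting)** *Suppose iteration $K$ is reached and $\omega_k\ge\tau>0$ for all $k\le K$. Let $S_0\ge S_1\ge\cdots\ge0$ satisfy $\|g^{k+1}\|\le S_{n(k)}$ at every null iteration $k<K$. Then*

$$n(K)\le\frac{C\Delta}{t_{\min}\tau^2},\qquad K\le C\sum_{i=0}^{n(K)}\Big[1+\frac{S_i^2}{\tau^2}+\ln\Big(1+\frac{\Gamma^2}{\tau^2}\Big)\Big].$$

*Proof* By (6), the stepsizes of the serious iterations before $K$ sum to at most $\Delta/(\mu b\tau^2)$. As in (7), this bounds the number of non-null iterations at all centers but the last. Suppose $j\ge1$ noise iterations occur at the last center. The $j$-th has stepsize at least $jt_{\min}$, so $\beta jt_{\min}\tau^2\le\eta\le\Delta$. This proves the first inequality.

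For each $i$, the null iterations $k<K$ with $n(k)=i$ form a possibly empty block $k_0,\dots,k_1$. Put

$$Q_i:=\frac{S_i^2}{\tau^2},\qquad z_k:=\frac{\nu^k}{t^k\tau^2},\qquad \Phi(z):=\int_0^z\frac{1+|\zeta|+Q_i}{(1+|\zeta|)^2}\,d\zeta .$$

In the block, $\delta^k/(t^k\tau^2)\ge b\max\{1,|z_k|\}\ge b(1+|z_k|)/2$. With $c_1:=c_0b^2/4$, Lemma 1(i) therefore gives

$$z_{k+1}\le\frac{t^k}{t^{k+1}}\Big(z_k-\frac{c_1}{\Phi'(z_k)}\Big).$$

The subtracted term is at most $1+|z_k|$, so $\Phi'\ge\Phi'(z_k)/4$ on the interval it traverses. Moreover $z\Phi'(z)\le1+Q_i$, which implies $\Phi(\lambda z)\le\Phi(z)+(1+Q_i)\ln\lambda$ for $\lambda\ge1$. Hence

$$\Phi(z_{k+1})\le\Phi(z_k)-c_1/4+(1+Q_i)\ln(t^k/t^{k+1}).$$

Lemma 1(iii) and (5) give $z_{k_0}\le\Gamma^2/\tau^2$ and $z_{k_1}\ge-\Gamma^2/\tau^2$. Also $|\Phi(z)|\le Q_i+\ln(1+|z|)$. Thus the block has length at most

$$C\big[(1+Q_i)(1+l_i)+\ln(1+\Gamma^2/\tau^2)\big],\qquad l_i:=\ln(t^{k_0}/t^{k_1}),$$

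with $l_i:=0$ for an empty block.

Stepsizes grow only at non-null iterations, and at most tenfold. So $\sum_{i\le I}l_i\le\ln(t^1/t_{\min})+I\ln10$ for every $I$. Since $Q_i$ is nonincreasing, summation by parts gives $\sum_i(1+Q_i)l_i\le C\sum_i(1+Q_i)$. Adding the blocks and the non-null iterations concludes the proof. □

Taking $S_i=\Gamma$ gives the first bound.

**Theorem 1 (General complexity)** *For $0<\tau\le\Gamma$,*

$$N(\tau)\le C\Big(1+\frac{\Delta}{t_{\min}\tau^2}\Big)\frac{\Gamma^2}{\tau^2}. \qquad\square$$

### 3.2 Primal convergence

The stopping test measures only feasibility. The next result adds optimality and is the quantitative counterpart of [COS22, Theorem 7]. Let $J_K$ be the set of indices of the points computed before iteration $K$. Let $\hat\varepsilon_K$ be the error made at the center $\hat u^K$.

**Theorem 2 (Primal rate)** *Let $\bar t\ge t^1$, and suppose serious iterations choose $t^{k+1}\le\max\{t^k,\bar t\}$. Put $a:=1/4$ if all stepsizes are at most $\bar t$, as is automatic when $\eta=0$. Otherwise put $a:=\mu/(6\mu+20)$.*

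*(i) If iteration $K$ is reached, then for all $\lambda\ge0$,*

$$\min_{j\in J_K}\{\varphi(x^j)+\lambda s(x^j)\}\le\mathtt{PV}+\hat\varepsilon_K+C'(1+\lambda)K^{-a}. \tag{8}$$

*(ii) In an infinite run, let $\bar x^K$ attain this minimum for $\lambda=K^{a/2}$. Then $s(\bar x^K)=O(K^{-a/2})$ and $\varphi(\bar x^K)\le\mathtt{PV}+\hat\varepsilon_K+O(K^{-a/2})$. Every cluster point of $\{\bar x^K\}$ is feasible and solves (1) up to $\limsup_K\hat\varepsilon_K$.*

*Proof* Let $\omega:=\min_{k\le K}\omega_k$, so that $0<\omega\le\omega_1\le\Gamma/\sqrt b$. Lemma 2 gives $\omega\le C'K^{-1/4}$. Fix $u$ and set

$$\gamma_k:=\min_{j\in J_K}L(x^j,u)-\hat L^k,\qquad D_k:=\|u-\hat u^k\|,\qquad T:=\max_{k\le K}t^k .$$

We show that $\gamma_K\le C'(1+D_1)K^{-a}$. This gives (8) with $u=(0,\lambda)$, because $\hat L^K\le\mathtt{PV}+\hat\varepsilon_K$. The $\gamma_k$ are nonincreasing, and we may assume $\gamma_K>0$.

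By (4), $0<\gamma_k\le e^k+\langle G^k,u-\hat u^k\rangle$. Expanding the square at a serious iteration then yields

$$D_{k+1}^2\le D_k^2+2t^k\delta^k. \tag{9}$$

Thus $D_k\le D_1+\sqrt{2T\Delta/\mu}$. Using an index with $\omega_k=\omega$, we obtain

$$\gamma_K\le T\omega^2+\omega D_k\le C'\big[TK^{-1/2}+(D_1+\sqrt T)K^{-1/4}\big]. \tag{10}$$

This settles the case $T\le\bar t$.

In general we must bound $T$. At a noise iteration,

$$\gamma_k\le-\beta t^k\|G^k\|^2+\|G^k\|D_k\le D_k^2/(2t^k),$$

so $t^{k+1}\le5D_k^2/\gamma_k$. With $E_k:=\max\{\bar t\gamma_1,D_1^2,\dots,D_k^2\}$, it follows that $t^k\le5E_k/\gamma_k$ for all $k\le K$.

Put $p:=10/\mu$. At a serious iteration $k<K$ let $q:=\mu\delta^k/\gamma_k$. Then $0<\gamma_{k+1}\le(1-q)\gamma_k$, while (9) gives

$$E_{k+1}\le(1+pq)E_k\le(1-q)^{-p}E_k .$$

Hence $E_k\gamma_k^p$ is nonincreasing, and $T\le5E_1\gamma_1^p/\gamma_K^{p+1}$.

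Write $R:=1+D_1$ and $\epsilon:=\gamma_K/R$. The cut of $x^1$ shows $\gamma_1\le\Gamma R$. So $\epsilon\le\Gamma$, $E_1\le C'R^2$ and $T\le C'R\epsilon^{-p-1}$. Now (10) gives $\epsilon\le C'(\xi+\xi^2)$ for $\xi:=\epsilon^{-(p+1)/2}K^{-1/4}$. Together with $\epsilon\le\Gamma$, this implies $\epsilon\le C'\xi$. That is, $\epsilon\le C'K^{-1/(2p+6)}$, which proves (i).

Item (ii) follows because $\varphi$ is bounded below on $X$. □

## 4 Rates under an angle condition

The modified subgradient method of [Gas02] obtains ascent by raising the penalty by more than it moves the multiplier. The following condition carries that idea over to the bundle method.

**Assumption 2 (Acute supergradients)** *There is $\kappa\in(0,1]$ such that $\langle g(x),g(x')\rangle\ge\kappa\|g(x)\|\|g(x')\|$ for all $x,x'\in X$.*

If $\sigma\ge\|\cdot\|$, as for the Euclidean and $\ell_1$ norms, then $\|g(x)\|\le\sqrt{1+\theta}\,s(x)$ and $\langle g(x),g(x')\rangle\ge(1-\theta)s(x)s(x')$. So the assumption holds for *every* problem (1) once $\theta<1$, with $\kappa=(1-\theta)/(1+\theta)$. Any other norm is covered by taking $\theta$ small enough.

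### 4.1 Inexact subproblems

Averaging Assumption 2 over the bundle gives

$$\langle g(x),G^k\rangle\ge\kappa\|g(x)\|\|G^k\|\quad\text{for all }x\in X. \tag{11}$$

Let $\Lambda_k:=\sum_{i<k,\ i\text{ serious}}t^i\|G^i\|$ be the length of the path of centers. Summing (11) along this path, we get

$$L(x,u^{k+1})-L(x,u^1)\ge\kappa\|g(x)\|\big(\Lambda_k+t^k\|G^k\|\big). \tag{12}$$

**Theorem 3 (Acute case with errors)** *Under Assumption 2 the following holds.*

*(i) Every computed point satisfies $\varphi(x^k)+\langle u^1,g^k\rangle\le\mathtt{PV}+\varepsilon_k$. If the initial multiplier is zero, then $\varphi(x^k)\le\mathtt{PV}+\varepsilon_k$.*

*(ii) For $0<\tau\le\Gamma$,*

$$N(\tau)\le C\Big(1+\frac{\Delta}{t_{\min}\tau^2}\Big)\frac\Gamma\tau .$$

*Proof* By (12), $L(x^k,u^1)\le L(x^k,u^k)\le\mathtt{PV}+\varepsilon_k$, which is (i).

For $x=x^{k+1}$ the left side of (12) is at most $\Delta$. By (7), Lemma 2 applies with

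$$S_i=\min\Big\{\Gamma,\ \frac{\Delta}{\kappa(i+1)t_{\min}\tau}\Big\}.$$

Comparison with an integral gives $\sum_iS_i^2\le2\Gamma\Delta/(\kappa t_{\min}\tau)$. Since $1+\ln(1+\Gamma^2/\tau^2)\le C\Gamma/\tau$, item (ii) follows. □

### 4.2 Removing the cost of null steps

The extra factor $\Gamma/\tau$ is caused by null iterations whose new cut satisfies

$$L(x^{k+1},\hat u^k)<\hat L^k-\delta^k. \tag{13}$$

Such a cut reveals an error at the center, but Step 2 examines only the aggregate and can miss it. Testing (13) requires no new subproblem. We call *guarded* the variant of Algorithm 1 in which a null iteration sets $t^{k+1}=10t^k$ if (13) holds, and $t^{k+1}=t^k$ otherwise. When $\eta=0$, (13) never holds.

Define

$$P_k:=\nu^k+\eta+\frac8{b\mu}\big(\mathtt{PV}+\eta-\hat L^k\big)\ge0 .$$

**Lemma 3 (Common decrease)** *Let Assumption 2 hold and put $c_2:=c_0/(1/b+4/\kappa^2)$. In either variant, at every serious iteration and at every null iteration where (13) fails,*

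$$P_{k+1}\le P_k-c_2t^k\|G^k\|^2 .$$

*At serious iterations, also $P_{k+1}\le P_k-\delta^k/b$.*

*Proof* At a serious iteration, Lemma 1(ii) and (5) give

$$P_{k+1}-P_k\le-2\delta^k/b-\nu^k\le-\delta^k/b\le-t^k\|G^k\|^2 .$$

At a null iteration where (13) fails, (11) gives

$$\kappa t^k\|g^{k+1}\|\|G^k\|\le L(x^{k+1},u^{k+1})-L(x^{k+1},\hat u^k)\le2\delta^k .$$

Together with (5), this yields

$$\delta^k+t^k\|g^{k+1}\|^2\le\Big(\frac1b+\frac4{\kappa^2}\Big)\frac{(\delta^k)^2}{t^k\|G^k\|^2}.$$

Now apply Lemma 1(i). □

In words, a steep cut rises quickly along the step, so it cannot cause a null iteration unless it is already too low at the center.

**Theorem 4 (Fast rates)** *Let Assumption 2 hold and $0<\tau\le\Gamma$.*

*(i) For Algorithm 1 with $\eta=0$, and for the guarded variant with any $\eta$,*

$$N(\tau)\le C(\Gamma^2+\Delta/t_{\min})/\tau^2 .$$

*The estimate in Theorem 3(i) holds in both cases.*

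*(ii) If $\eta=0$, $t^k\le\bar t$ for all $k$, and $d$ has a maximizer $u^*$, then $\mathtt{PV}-d(\hat u^k)\le C'/k$ and $N(\tau)\le C'/\tau$.*

*Proof* (i) Inequality (12) holds for any positive stepsizes, and so does Theorem 3(i). Also $P_1\le t^1\Gamma^2/2+C\Delta$. If $\eta=0$, Lemma 3 applies at every completed iteration, and summation gives the bound.

In the guarded variant, call an iteration *exceptional* if it is a noise iteration or a null iteration satisfying (13). In the first case $\beta t^k\|G^k\|^2\le\eta$, and in the second $\delta^k\le\eta$. In both, $t^k\|G^k\|^2\le\eta/b$. Using $\alpha^k$ in (3) then gives $P_{k+1}\le P_k+5\eta/b$.

After exactly $j$ exceptional iterations, $t^k\ge10^jt_{\min}$ and $P_k\le P_1+5j\eta/b$. So there are at most $\eta/(bt_{\min}\tau^2)$ exceptional iterations. By Lemma 3, the number of other completed iterations is at most

$$\sum_{j\ge0}\frac{P_1+5j\eta/b}{c_2\,10^jt_{\min}\tau^2},$$

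which proves (i).

(ii) If iteration $k$ does not stop, then $g^{k+1}\ne0$ and $L(x^{k+1},u^{k+1})\le\mathtt{PV}\le L(x^{k+1},u^*)$. By (12), $\kappa\|u^{k+1}-u^1\|\le\|u^*-u^1\|$. The centers are therefore bounded, and (4) at $u^*$ gives $P_k\le C'(\nu^k+\|G^k\|)$.

We have $0<\nu^k\le\min\{\delta^k,P_1\}$. At a null iteration, Lemma 1(i) shows that $P_k$ drops by at least $c_0(\nu^k)^2/(P_1+\bar t\,\Gamma^2)$. At a serious one it drops by at least $\delta^k\ge(\nu^k)^2/P_1$. Averaging with Lemma 3, we obtain

$$P_{k+1}\le P_k-c'\big(P_k^2+\|G^k\|^2\big)$$

for some $c'>0$. Hence $1/P_{k+1}\ge1/P_k+c'$ and $P_k\le C'/k$, which gives the dual rate. If iteration $K$ is reached, summing from $\lceil K/2\rceil$ to $K-1$ gives $\lfloor K/2\rfloor\tau^2\le C'/K$. □

In item (ii), $k$ counts null iterations too. The general theory for fixed stepsizes [Kiw00], [DG23] gives only $O(k^{-1/3})$ for this nonsmooth dual.

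### 4.3 Convergence of the whole primal sequence

Burachik [Bur11] related primal convergence to differentiability of the dual function at the dual limit. The main step below shows that an infinite run can converge only to a point where all minimizers of the Lagrangian are feasible.

**Theorem 5 (Whole-sequence convergence)** *Let Assumption 2 hold, with $\eta=0$ and $\mathtt{Tol}=0$. Either Algorithm 1 stops at a solution of (1), or every cluster point of $\{x^k\}$ solves (1). In the second case, the same holds for any sequence $\tilde x^k\in X$ with $L(\tilde x^k,u^k)\le\mathtt{PV}$.*

*Proof* A feasible exact minimizer of the Lagrangian solves (1), so suppose the run is infinite. Then $g^k\neq0$ for all $k$.

By (12), $\varphi(\tilde x^k)+\langle u^1,g(\tilde x^k)\rangle\le\mathtt{PV}$. It therefore suffices to prove that cluster points are feasible. If $\Lambda_k\to\infty$, this follows from (12), whose left side is at most $\Delta$ at $\tilde x^{k+1}$. Otherwise $\hat u^k$ converges to some $u^*$, and

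$$\|u^*-\hat u^k\|\le\rho_k:=\Lambda_\infty-\Lambda_k\to0 .$$

*The limit is dual optimal.* Lemma 3 gives $G^k\to0$. If there are infinitely many serious iterations, (6) gives $\liminf\delta^k=0$. If not, the stepsizes are bounded, and Lemma 1(i) with $\nu^k\ge0$ gives the same conclusion. Passing to the limit in (4) shows $d(u^*)=\sup d=\mathtt{PV}$.

*All dual iterates converge.* From $L(x^{k+1},u^{k+1})\le\mathtt{PV}\le L(x^{k+1},u^*)$ and (11),

$$\kappa t^k\|G^k\|\|g^{k+1}\|\le\langle g^{k+1},u^*-\hat u^k\rangle\le\|g^{k+1}\|\rho_k .$$

Therefore

$$0<t^k\|G^k\|\le\rho_k/\kappa,\qquad\|u^{k+1}-u^*\|\le2\rho_k/\kappa. \tag{14}$$

Consequently every cluster point $\bar x$ of $\{\tilde x^k\}$ satisfies $L(\bar x,u^*)=\mathtt{PV}$.

*Such a point is feasible.* Suppose instead that $\bar c:=\kappa\|g(\bar x)\|>0$. Put $\pi_k:=\mathtt{PV}-\hat L^k$, and let $\hat x^k$ be the point returned at $\hat u^k$. Summing (11) over the remaining serious iterations gives

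$$\bar c\rho_k\le L(\bar x,u^*)-L(\bar x,\hat u^k)\le\pi_k\le L(\hat x^k,u^*)-L(\hat x^k,\hat u^k)\le\|g(\hat x^k)\|\rho_k .$$

Thus $\pi_k\ge\bar c\rho_k$ and $\|g(\hat x^k)\|\ge\bar c$ for all $k$.

By (11), $\|G^k\|\ge\kappa\sum_j\alpha_j^k\|g^j\|$. So (14) provides $j(k)\in\mathscr B^k$ with $\|g^{j(k)}\|\le\rho_k/(\kappa^2t_{\min})$. No $g^j$ vanishes, hence $j(k)\to\infty$. It follows that

$$M_k(u^{k+1})\le L(x^{j(k)},u^{j(k)})+\|g^{j(k)}\|\,\|u^{k+1}-u^{j(k)}\|\le\mathtt{PV}+o(\rho_k).$$

That is, $\delta^k\le(1+o(1))\pi_k$.

The indices $j(k)$ also show that $g^{k+1}\to0$ along an infinite set of iterations. Along this set, (14) gives

$$L(x^{k+1},u^{k+1})-\hat L^k\ge\pi_k-2\|g^{k+1}\|\rho_k/\kappa=(1-o(1))\pi_k .$$

Since $\mu<1$, these iterations are eventually serious. Then $\hat x^{k+1}=x^{k+1}$, contradicting $\|g(\hat x^{k+1})\|\ge\bar c$. □

**Corollary 1 (Finite termination)** *In Theorem 5, suppose that $X$ is a finite union of polytopes, $\varphi$ and $h$ are affine, and $\sigma$ is a norm. Then the algorithm stops at a solution of (1), whichever minimizers the procedure returns.*

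*Proof* Let $z(x):=(\varphi(x)-\mathtt{PV},h(x))$. The set $z(X)$ is a finite union of polytopes, so it agrees with a cone on a closed ball of some radius $\varrho>0$ about the origin.

In an infinite run, $0\ne z(x^k)\to0$. For large $k$ choose $\tilde x^k\in X$ with $z(\tilde x^k)=\varrho\,z(x^k)/\|z(x^k)\|$. Since $L(x,u)-\mathtt{PV}$ is positively homogeneous in $z(x)$, we have $L(\tilde x^k,u^k)\le\mathtt{PV}$. Theorem 5 then gives $z(\tilde x^k)\to0$, a contradiction. □

#### 4.3.1 Example: an infeasible cluster point when $\theta>1$

Take $m=1$, $\sigma=|\cdot|$, $u^1=0$ and $t^k\equiv1$. The vectors $g_\pm:=(\pm\sqrt\theta,1)$ have negative inner product. Hence the shortest vector $G_i$ of the segment $[g_+,2^{-i}g_-]$ is not an endpoint, and

$$\langle g_+,G_i\rangle=\langle2^{-i}g_-,G_i\rangle=\|G_i\|^2>0 .$$

Set $\bar u_1=0$ and $\bar u_{i+1}=\bar u_i+2G_i$. This sequence converges. Identify points with their pairs $(\varphi,h)$, and let $X$ consist of

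$$x_*=(0,1),\qquad x_i=\big(\langle g_+-2^{-i}g_-,\bar u_i\rangle,\,-2^{-i}\big)\quad(i\ge1),$$

and the feasible point $\lim_ix_i$.

The difference $L(x_i,\cdot)-L(x_*,\cdot)$ vanishes at $\bar u_i$ and has slope $(2^{l-i}-1)\|G_l\|^2$ along $G_l$. So $x_*$ is an exact minimizer on the whole polygonal path through the $\bar u_i$, and $x_i$ is one on $[\bar u_i,\bar u_{i+1}]$.

Let the procedure return $x_*$ at $0$. At the next point $g_+$ the exact minimizer is $x_1$, and the iteration is null. From then on all bundle cuts agree at the center, so the step is the shortest vector in the convex hull of their gradients. From $\bar u_i$ the method takes two serious steps equal to $G_i$, at which the procedure returns $x_*$ and then $x_{i+1}$.

The centers converge, yet every second serious primal iterate is the infeasible point $x_*$. Without a condition such as Assumption 2, limits of serious primal iterates therefore need not be optimal; compare [COS22, Corollary 2(ii)].

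## 5 Worst-case instances

Throughout this section $u^1=0$ and $t^k\equiv1$. Any other constant stepsize is obtained by scaling $\varphi$. We distinguish three cases:

- **(P)** the proximal Lagrangian, with any $\theta>0$;
- **(O)** the sharp Lagrangian with $\theta>1$;
- **(A)** the sharp Lagrangian with $\theta<1$.

**Theorem 6 (Lower bounds)** *Fix $\mu$, $\beta$ and $\theta$. There is $c>0$ such that each item below holds, for all sufficiently small $\tau$, for some procedure and some instance with $X$ finite, $\Gamma^2\le1+2\theta$ and $\Delta\le2$.*

*(i) For any fixed $\eta\in(0,1]$: $N(\tau)\ge c\eta\tau^{-4}$ in cases (P) and (O), and $N(\tau)\ge c\eta\tau^{-3}$ in case (A). Moreover, $(0,\eta)$ maximizes $d$.*

*(ii) For $\eta=0$: $N(\tau)\ge c\tau^{-3}$ in cases (P) and (O).*

*(iii) For $\eta=0$: $N(\tau)\ge c\tau^{-2}$ in case (A). On another instance, for which $(0,1)$ maximizes $d$, $N(\tau)\ge c\tau^{-1}$.*

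None of the iterations counted is a noise iteration, so these are also lower bounds on the number of subproblems. Dividing (8) by $\lambda\to\infty$ and using item (i) shows that the exponent $1/4$ in Theorem 2(i) cannot be increased. Item (iii) applies to the guarded variant as well.

As in the classical constructions of [NY83], new cuts use new orthogonal directions. Here, however, their gradients must lie on the graph of $\sigma$. A long string of null iterations must also keep the total weight of the very infeasible points at $O(\tau)$.

### 5.1 Flat and steep points

An instance is a finite list of pairs $(\varphi,h)$, with $m$ as large as needed. Let $\mathbf e_j$ be the coordinate vectors. Fix $\gamma\in(0,\theta)$ with $\gamma^2(1+\theta)\le1/4$, and with $\gamma<\theta-1$ in case (O). Choose the following numbers.

| Case | $H$ | $F$ | $q$ |
|---|---|---|---|
| (P) | $1$ | $1$ | $2(1+\gamma)\tau/\theta$ |
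| (O) | $(1+\gamma)/\theta$ | $\sqrt{1-H^2}$ | $2\tau$ |
| (A) | $1/\sqrt2$ | $1/\sqrt2$ | $2\tau$ |

*Flat points* have $\varphi=0$ and $s=2\tau$. In (O) and (A) there is one, with $h=-q\mathbf e_1$. In (P) there are two, with $h=-q\mathbf e_1\pm\sqrt{4\tau-q^2}\,\mathbf e_2$. Where the second coordinate of $u$ is zero, all flat cuts equal

$$\ell_0(u):=\langle g_0,u\rangle,\qquad g_0:=(-\sqrt\theta\,q\mathbf e_1,\,2\tau).$$

*Steep points*, indexed by $j\ge3$, have $h=H\mathbf e_1+F\mathbf e_j$ and $s=1$. Their cuts are $\ell_j(u)=\varphi_j+\langle g_0+v+f_j,u\rangle$, where

$$v:=(\sqrt\theta(H+q)\mathbf e_1,\,1-2\tau),\qquad f_j:=(\sqrt\theta F\mathbf e_j,\,0).$$

The $f_j$ are orthogonal to each other, to $v$ and to $g_0$. Put

$$\rho:=\|g_0\|^2,\qquad A:=\|v\|^2,\qquad B:=\theta F^2,\qquad p:=-\langle v,g_0\rangle .$$

For small $\tau$ we have $4\tau^2\le\rho=O(\tau^2)$, $1\le A=O(1)$ and $B\le\theta$. Moreover,

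$$p=\rho+2\gamma\tau\ \text{ in (P) and (O)},\qquad p=\rho-2(1-\theta/\sqrt2)\tau<0\ \text{ in (A)} .$$

Each instance also has one feasible point.

At $u^1=0$ the procedure returns a flat point. In (P), it returns the other flat point at $u^2$. Its value there is $-4\theta\tau+O(\tau^2)<0$, so that iteration is null. By symmetry, later iterates have zero second coordinate as long as both flat cuts stay in the bundle.

### 5.2 Inexact subproblems

*Proof of Theorem 6(i)* Give the feasible point the value $0$. Set

$$z_*:=\begin{cases}\rho&\text{in (P) and (O)},\\ 2\gamma\tau-p&\text{in (A)},\end{cases}\qquad w_*:=\frac{z_*+p}A .$$

For small $\tau$, $z_*>0$ and $0<Aw_*\le3\gamma\tau$. Hence $w_*<1$ and

$$(A+B)w_*^2\le9(1+\theta)\gamma^2\tau^2\le\rho .$$

*Solving Step 1.* Suppose the center is $\hat u$, with $\hat L=\ell_0(\hat u)$, and the bundle consists of the flat points and some steep ones. Call $\zeta_j:=\ell_0(\hat u)-\ell_j(\hat u)$ the *threshold* of the steep point $j$. Let $z$ be the unique root of

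$$z+p=\frac AB\sum_j(\zeta_j-z)_+, \tag{15}$$

and suppose $z\le z_*$. Put $\lambda_j:=(\zeta_j-z)_+/B$ and $w:=\sum_j\lambda_j\le w_*$. The vector $G:=g_0+\sum_j\lambda_j(v+f_j)$ satisfies

$$\langle v,G\rangle=z,\qquad(\ell_j-\ell_0)(\hat u+G)=(z-\zeta_j)_+ .$$

So $G$ is a convex combination of gradients active at $\hat u+G$, and this point solves Step 1. The flat cuts are active there. The predicted increase is $\delta=\langle g_0,G\rangle=\rho-pw$, and

$$2\delta-\|G\|^2=\rho-Aw^2-B\sum_j\lambda_j^2\ge0 .$$

Thus there is no noise attenuation. Also $\delta\le\sqrt\rho\,\|G\|\le\sqrt{2\rho\delta}$, so $0<\delta\le2\rho$.

Two answers are now available. Returning a flat point makes the iteration serious. Returning a new steep point, with $\varphi_j$ chosen to give a threshold at least $z+2\rho$, makes it null.

*One cycle.* A cycle starts with the flat points and at most one steep point, of threshold $0$. The root $z_0$ of (15) is $-Bp/(A+B)$ if that point is present and $p>0$. Otherwise $z_0=-p$. In every case,

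$$z_*-z_0\ge\frac{2\gamma B}{A+B}\,\tau . \tag{16}$$

For $i=1,\dots,K$, return a new steep point with threshold $z_{i-1}+2\rho$, and let $z_i$ be the resulting root. The roots increase. A cut deleted in Step 5 has threshold below the current root, so its deletion affects no later root of the cycle.

To bound the roots, put

$$\xi_i:=z_i-z_0,\qquad\psi_i:=\sum_{l=1}^i(z_{l-1}+2\rho-z_i)_+,$$

and let $n_i$ be the number of positive terms in $\psi_i$. The contribution of the initial steep point to (15) is nonincreasing in $i$. Hence $\psi_i$ is nondecreasing and $\psi_i\ge B\xi_i/A$.

Each term of $\psi_i$ is at most $2\rho$, so $\xi_i\le2\rho An_i/B$. Comparing consecutive sums gives

$$0\le\psi_i-\psi_{i-1}\le2\rho-n_i(\xi_i-\xi_{i-1}).$$

Therefore $\xi_i^2-\xi_{i-1}^2\le2\xi_i(\xi_i-\xi_{i-1})\le8\rho^2A/B$, and

$$\xi_K^2\le8\rho^2AK/B .$$

By (16), we can take $K$ of order $\tau^{-2}$ with $z_K+2\rho\le z_*$. All thresholds used so far are then below $z_*$.

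Next return one more steep point, with threshold $\zeta_*:=z_*+Bw_*$. This iteration is null. The new root is exactly $z_*$, and every other steep cut becomes inactive. Finally return a flat point. This iteration is serious, and Step 5 keeps only the last steep point, whose threshold at the new center is $0$. A new cycle can start.

*Checking the errors.* Run $n$ cycles and answer exactly afterwards. Each cycle increases $\langle v,\hat u\rangle$ by $z_*$ and $\ell_0(\hat u)$ by at most $2\rho$. When the steep point $j$ is introduced, $\langle f_j,\hat u\rangle=0$, so

$$\varphi_j=-\zeta_j-\langle v,\hat u\rangle\ge-\zeta_*-nz_* .$$

Every query $u$ up to the end of these cycles satisfies $\langle f_j,u\rangle\ge0$, $\langle v,u\rangle\ge-|p|$ and $\ell_0(u)\le2n\rho$. Hence every steep cut, including those introduced later, is at least $\ell_0(u)-nz_*-O(\tau)$. The feasible cut is at least $\ell_0(u)-2n\rho$. The returned value is at most $\ell_0(u)$ and exceeds no flat cut.

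All errors are therefore at most $n\max\{z_*,2\rho\}+O(\tau)$. For small $\tau$ this is at most $\eta$ if

$$n=\Big\lfloor\frac{\eta}{2\max\{z_*,2\rho\}}\Big\rfloor .$$

This $n$ has order $\eta\tau^{-2}$ in (P) and (O), and $\eta\tau^{-1}$ in (A). All points returned during the cycles have $s\ge2\tau$, so $N(\tau)\ge nK$.

Finally, $\varphi_j\ge-\eta$ gives $\Delta\le2\eta$ and $d(0,\eta)=0=\mathtt{PV}$. □

### 5.3 Exact subproblems

*Proof of Theorem 6(ii)* Use $\lceil\tau^{-3}\rceil$ steep points, all with $\varphi_j=0$, and give the feasible point the value $1$. Then $\Delta=1$. The initial answers of Section 5.1 are exact: in (P) the steep cuts equal $-2\gamma\tau$ at $u^2$, and $\gamma<\theta$. Afterwards, use any exact answers.

If all steep points are returned, we are done. Otherwise, at each iterate, $\langle f_j,u\rangle\ge0$ for all $j$, with equality for some $j$. After the initial answers, the minimum of the flat and steep cuts is thus $\ell_0(u)-V(u)$, where $V(u):=(-\langle v,u\rangle)_+$.

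We claim that the flat cuts stay in the bundle and $V(\hat u)\le\rho/\mu$. Assume this at some iteration. Then (3) gives

$$\tfrac12\|G\|^2\le\nu\le V(\hat u)+\rho/2=O(\tau^2).$$

Steep points have $s=1$, so their total weight $w$ is below one. Hence the flat cuts are active, and

$$\delta=\rho-pw+V(\hat u)\le\rho+\rho/\mu .$$

If the iteration is serious, the new center satisfies $V\le(1-\mu)\delta\le\rho/\mu$. This proves the claim.

The quantity $\langle f_j,\hat u\rangle$ changes only at a serious iteration where cut $j$ is active. Its new value is then $-\langle v,\hat u\rangle\le\rho/\mu$. After $n$ serious iterations with total steep weight $W$,

$$-np+AW=\langle v,\hat u\rangle\ge-\rho/\mu,\qquad\sum_j\langle f_j,\hat u\rangle=BW .$$

So at least $\mu B(np-\rho/\mu)/(A\rho)$ distinct steep points have been returned.

The feasible point can be returned only where $\ell_0\ge1$, which requires $(n+1)\rho\ge1$. Since $p\ge2\gamma\tau$ and $\rho=O(\tau^2)$, the count is $\Omega(\tau^{-3})$. □

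*Proof of Theorem 6(iii)* Use only the flat point and a feasible point of value $\mathtt{PV}$. Until $\ell_0$ reaches $\mathtt{PV}$, each iteration is serious and increases $\ell_0$ by $\rho=4(1+\theta)\tau^2$. Take $\mathtt{PV}=1$ for the first bound. Take $\mathtt{PV}=2\tau$ for the second; then $d(0,1)=\mathtt{PV}$. □

## 6 Conclusions

With bounded errors and constant stepsizes, the method of [COS22] has worst-case complexity of order $\tau^{-4}$ when the dimension is unrestricted. For the sharp Lagrangian, two inexpensive changes each remove a factor $1/\tau$: taking $t_y<t_r$, and then testing each new cut at the center. With exact subproblems, the first change alone gives $O(\tau^{-2})$ iterations and makes every primal cluster point optimal.

Three points are not settled here. With exact subproblems in cases (P) and (O), the worst-case exponent is only shown to lie between $3$ and $4$. For the sharp Lagrangian with $\theta=1$, Theorems 1 and 2 apply, but we have no matching lower bound. Finally, when noise attenuation drives the stepsizes above every cap, the exponent in Theorem 2 is not claimed to be optimal.
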